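# Breakdown of Newton's equations near the central path for nonlinear semidefinite optimization without the nondegeneracy condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Okuno (2022) proved that a nonlinear semidefinite optimization problem has a locally unique central path, and that the primal-dual Newton equation is uniquely solvable in a thin region around it. His assumptions are strict complementarity, the Mangasarian–Fromovitz constraint qualification, and the enhanced second-order sufficient condition (ESOSC). We determine how far this region can be enlarged under the same assumptions.

First, no neighborhood of fixed width is safe for all problems. For every $\beta>0$ we construct a quadratic objective and a $6\times6$ linear matrix inequality with the following property. The standard neighborhood of width $\beta$ contains feasible points, converging to the end of the central path, at which the Newton matrices of all Monteiro–Zhang scalings have a common kernel. We find the exact threshold for this breakdown. Among points where the eigenvalue ratio of the complementarity product is at most $\kappa$, it is locally excluded for all problems satisfying the ESOSC with the sigma term weighted by $\theta$ if and only if
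$$\theta\le\min_{t\ge1}\frac{(1+t)(\kappa+t^2)}{2t(\kappa+t)}.$$
Second, for the unscaled Newton equation, Okuno's primal and dual tolerances of order $\mu$ can be replaced locally by $\mu^p$ and $\mu^q$ if and only if $q>1/2$ or $p+q>1$. Third, we give problems in which an arbitrarily narrow feasible neighborhood contains a second path. This path does not converge to the analytic center, and it cannot be joined to the central path inside a prescribed wide feasible neighborhood.

**Key words:** nonlinear semidefinite optimization, primal-dual interior-point method, central path, Newton equation, sigma term

## 1. Introduction

This paper is concerned with the nonlinear semidefinite optimization problem (NSDP)
$$
\text{Minimize } f(x)\quad\text{subject to}\quad G(x)\in\mathbb S^m_+,\quad h(x)=0, \tag{1.1}
$$
where $f:\mathbb R^n\to\mathbb R$, $G:\mathbb R^n\to\mathbb S^m$ and $h:\mathbb R^n\to\mathbb R^\ell$ are of class $C^2$. Here $\mathbb S^m$, $\mathbb S^m_+$ and $\mathbb S^m_{++}$ are the sets of symmetric, positive semidefinite and positive definite matrices of order $m$. Primal-dual interior-point methods apply Newton's method to the optimality conditions perturbed by $G(x)Y=\mu I$. Their iterates only stay near the central path, so one needs to know in which neighborhoods the Newton equation can be solved.

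For linear semidefinite optimization, neighborhoods independent of the data are available. The Helmberg–Rendl–Vanderbei–Wolkowicz/Kojima–Shindoh–Hara/Monteiro (HKM) and Nesterov–Todd (NT) directions exist at every interior point (Shida et al. [13], Todd et al. [14]). The Alizadeh–Haeberly–Overton (AHO) direction [1] need not exist, but Monteiro and Zanjácomo [9] showed that it does when the eigenvalue ratio of $G(x)Y$ is at most 3. Tunçel and Wolkowicz [15] strengthened the known sufficient conditions.

For the NSDP, Yamashita and Yabe [17] proved that the AHO matrix is nonsingular at a Karush–Kuhn–Tucker (KKT) triplet, and hence in a full neighborhood of it. They assume strict complementarity (SC), second-order sufficiency, and the nondegeneracy condition (NC). Okuno [12] treated the Monteiro–Tsuchiya directions under these conditions in shrinking neighborhoods. Recent weakenings of the regularity assumptions (Feng et al. [5], Bao et al. [2]) concern nonsmooth reformulations of the KKT conditions. Diehl et al. [4] showed that the curvature of the cone, expressed by the sigma term, can destroy the superlinear convergence of an SQP-type method.

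The closest work is Okuno [11], which builds on the analysis of Wright and Orban [16] for degenerate nonlinear optimization. It assumes the SC, the Mangasarian–Fromovitz constraint qualification (MFCQ) and the ESOSC, but not the NC. It proves that a locally unique central path converges to the analytic center of the multiplier set. It also proves that the AHO matrix is nonsingular in a region in which
$$
\|x-x^*\|=O(\mu),\qquad \|Y-\mu G(x)^{-1}\|=O(\mu). \tag{1.2}
$$
To our knowledge, no larger region has been established in this setting. It is natural to hope that (1.2) can be replaced by one of the fixed neighborhoods used for linear problems. We show that it cannot, whichever Monteiro–Zhang scaling is used, and we identify what can be achieved.

### Contribution

All statements below are made under the three assumptions of [11].

1. We construct *breakdown points*, at which the unsymmetrized linearization of the optimality conditions has a kernel. They occur in arbitrarily narrow neighborhoods of the central path, for suitable problems. We determine exactly how much of the sigma term the ESOSC may use if they are to be excluded locally from a neighborhood of given width (Theorem 1 and Corollary 1).
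2. We determine all pairs of exponents that can replace those in (1.2) for the AHO matrix (Theorem 2).
3. We show that the uniqueness of the central path and its convergence to the analytic center have no counterpart for any fixed centering tolerance (Theorem 3). The same example has nearly centered points at which the Newton equations of the whole Monteiro–Tsuchiya family have no solution.

The limiting arguments for the positive results follow the pattern of [11, Proposition 9]. The new ingredients are the examples and a sharp trace inequality (Lemma 1).

### Notations and terminologies

We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_2$ for the spectral norm. We put $X\bullet Y=\operatorname{tr}(X^\top Y)$, $\operatorname{Sym}(X)=(X+X^\top)/2$ and $\mathcal L_XY=XY+YX$. The symbols $\oplus$ and $\circ$ denote the direct sum and the entrywise product. As in [11],
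$$
\Delta G(x;d)=\sum_i d_i\frac{\partial G(x)}{\partial x_i},
$$
and $\mathcal JG(x)^*$ is the adjoint of $\Delta G(x;\cdot)$. The set $\mathcal W_{++}$ consists of the triplets $w=(x,Y,z)\in\mathbb R^n\times\mathbb S^m_{++}\times\mathbb R^\ell$ with $G(x)\in\mathbb S^m_{++}$. We omit $z$ when there are no equality constraints.

### Organization of the paper

Section 2 fixes the definitions. Section 3 presents the examples and the main results, and Section 4 closes with remarks. The longer proofs of the positive results are collected in Appendix A.

## 2. Preliminaries

### 2.1. KKT conditions and analytic center

Let $L(w)=f(x)-G(x)\bullet Y+h(x)^\top z$. A feasible point $x^*$ is a KKT point if the set
$$
\Lambda(x^*)=\{(Y,z)\mid \nabla_xL(x^*,Y,z)=0,\ Y\in\mathbb S^m_+,\ G(x^*)Y=O\}
$$
is nonempty. Put $G_*=G(x^*)$. We partition matrices in an orthonormal eigenbasis of $G_*$, using the label E for its kernel and F for its range. Every multiplier then has the form $Y=Y^{EE}\oplus O$.

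The SC holds if $Y^{EE}$ is positive definite for some multiplier. The MFCQ holds if $\nabla h(x^*)$ has full column rank and $G_*+\Delta G(x^*;d)\in\mathbb S^m_{++}$ for some $d$ with $\nabla h(x^*)^\top d=0$. Under these conditions, $\Lambda(x^*)$ is compact and $\det Y^{EE}$ has a unique maximizer $(Y_a,z^a)$ on it, called the *analytic center* (cf. [11, Proposition 1]). We write $w^a=(x^*,Y_a,z^a)$. Note that $Y_a^{EE}$ is positive definite.

### 2.2. Second-order conditions with a weighted sigma term

Under the SC, the critical cone is the subspace
$$
C(x^*)=\{d\mid \Delta G^{EE}(x^*;d)=O,\ \nabla h(x^*)^\top d=0\}.
$$
For a multiplier $Y$ and $D=\Delta G(x^*;d)$, the sigma term [3] is
$$
d^\top\Omega(x^*,Y)d=2\operatorname{tr}\big((G_*^{FF})^{-1}D^{FE}Y^{EE}D^{EF}\big)\ge0. \tag{2.1}
$$

**Definition 1.** Let $\theta\in[0,1]$. The *$\theta$-ESOSC* holds at $x^*$ if
$$
d^\top\big(\nabla^2_{xx}L(x^*,Y,z)+\theta\,\Omega(x^*,Y)\big)d>0\qquad\forall (Y,z)\in\Lambda(x^*),\ \forall d\in C(x^*)\setminus\{0\}.
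$$

The case $\theta=1$ is the ESOSC of [11], and the condition becomes stronger as $\theta$ decreases. By compactness, the ESOSC and the MFCQ imply the $\theta$-ESOSC for some $\theta<1$ that depends on the problem.

### 2.3. BKKT conditions, neighborhoods, and Newton equations

Let $\mathcal F=\{w\in\mathcal W_{++}\mid\nabla_xL(w)=0,\ h(x)=0\}$. We call its elements *feasible*. A barrier KKT (BKKT) triplet with parameter $\mu>0$ is a point of $\mathcal F$ with $G(x)Y=\mu I$. The usual narrow and wide neighborhoods of the BKKT triplets are
$$
\begin{aligned}
\mathcal C(\beta,\mu)&=\{w\in\mathcal F\mid \|G(x)^{1/2}YG(x)^{1/2}-\mu I\|\le\beta\mu\},\\
\mathcal N(\kappa)&=\{w\in\mathcal W_{++}\mid\lambda_{\max}(G(x)Y)\le\kappa\,\lambda_{\min}(G(x)Y)\},
\end{aligned}
$$
with $\mathcal N(\infty)=\mathcal W_{++}$.

Fix a nonsingular matrix $P$. The Monteiro–Zhang (MZ) Newton equation [10, 18] linearizes $\nabla_xL=0$, $h=0$ and $\operatorname{Sym}(PG(x)YP^{-1})=\mu I$. We denote its coefficient matrix by $\mathcal A_P(w)$. Its kernel consists of the triplets $(d,Z,\zeta)\in\mathbb R^n\times\mathbb S^m\times\mathbb R^\ell$ with
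$$
\nabla^2_{xx}L(w)d-\mathcal JG(x)^*Z+\nabla h(x)\zeta=0,\qquad\nabla h(x)^\top d=0, \tag{2.2}
$$
$$
\operatorname{Sym}\big(P(\Delta G(x;d)Y+G(x)Z)P^{-1}\big)=O. \tag{2.3}
$$
The choice $P=I$ gives the AHO matrix $\mathcal A(w)$ studied in [11], up to a scaling of rows. The choice $P=G(x)^{-1/2}$ gives the HKM matrix.

The Monteiro–Tsuchiya (MT) Newton equation [8, 12] instead linearizes $M_P(w)=\mu I$, where
$$
M_P(w)=(PG(x)P^\top)^{1/2}P^{-\top}YP^{-1}(PG(x)P^\top)^{1/2}.
$$

**Definition 2.** A triplet $w\in\mathcal W_{++}$ is a *breakdown point* if some nonzero $(d,Z,\zeta)$, with $Z$ symmetric, satisfies (2.2) and
$$
\Delta G(x;d)Y+G(x)Z=O. \tag{2.4}
$$

At a breakdown point, $\mathcal A_P(w)$ is singular for every $P$. The breakdown points are exactly the points at which the Jacobian of $(\nabla_xL,\ G(x)Y-\mu I,\ h)$ is not injective. They are therefore also exactly the points at which a Gauss–Newton step in the spirit of Kruk et al. [7] is not unique.

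## 3. Main analysis

### 3.1. Assumptions and outline of analysis

**Assumption A($\theta$).** The SC, the MFCQ and the $\theta$-ESOSC hold at the KKT point $x^*$.

Assumption A(1) is Assumption 1 of [11]. It is implied by A($\theta$) for every $\theta\in[0,1]$.

For $1\le\kappa<\infty$, define
$$
\theta_*(\kappa)=\min_{t\ge1}\frac{(1+t)(\kappa+t^2)}{2t(\kappa+t)}. \tag{3.1}
$$
The fraction can be rewritten in two ways:
$$
1-\frac{(t-1)(\kappa-t^2)}{2t(\kappa+t)}=\frac12+\frac{\kappa+t^3}{2t(\kappa+t)}. \tag{3.2}
$$
Hence, for $\kappa>1$, we have $1/2<\theta_*(\kappa)<1$, and the minimum is attained at some $t\in(1,\sqrt\kappa)$. Taking $t=\kappa^{1/3}$ shows that $\theta_*(\kappa)\to1/2$ as $\kappa\to\infty$, so we set $\theta_*(\infty)=1/2$. Expanding the left side of (3.2) at $t=\kappa=1$ gives
$$
\theta_*(\kappa)=1-\frac{(\kappa-1)^2}{32}+O\big((\kappa-1)^3\big)\qquad(\kappa\downarrow1). \tag{3.3}
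$$

*Outline of the analysis.* We establish two claims.

- **Claim (i).** Certain regions near $w^a$ contain no breakdown point, or no singular point of a specified Newton matrix (Propositions 1 and 2).
- **Claim (ii).** One family of problems in four variables has breakdown points, or singular AHO matrices, just beyond these regions (Propositions 3 and 4).

Together they yield Theorems 1 and 2. Theorem 3 rests on a separate example.

### 3.2. Proof of Claim (i): regions of unique solvability

The function $\theta_*$ enters through the following inequality.

**Lemma 1.** *Let $1\le\kappa<\infty$. Let $A,V\in\mathbb S^m$ commute, with all eigenvalues of $V$ in $[1,\kappa]$. If $\Pi$ is an orthogonal projector with $\Pi A\Pi=O$, then*
$$
\operatorname{tr}(AVA)\ge2\theta_*(\kappa)\operatorname{tr}(\Pi AVA\Pi).
$$

*Proof.* See Appendix A.1. ∎

**Proposition 1.** *Suppose that A($\theta$) holds, and let $1\le\kappa<\infty$. There is a neighborhood $\mathcal B$ of $w^a$ with the following properties.*

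1. *If $\theta\le1/2$, the HKM matrix is nonsingular on $\mathcal B\cap\mathcal W_{++}$.*
2. *If $\theta\le\theta_*(\kappa)$, then $\mathcal B\cap\mathcal N(\kappa)$ contains no breakdown point.*
3. *If $\kappa\le2$ and $\theta\le1-(\kappa-1)^2/5$, then $\mathcal A(w)$ is nonsingular on $\mathcal B\cap\mathcal N(\kappa)$.*

*Proof.* See Appendix A.2. ∎

**Proposition 2.** *Suppose that A(1) holds. There is $\varepsilon>0$ such that $\mathcal A(w)$ is nonsingular whenever $w\in\mathcal W_{++}$, $\mu>0$ and $R=Y-\mu G(x)^{-1}$ satisfy*
$$
\max\{\mu,\|w-w^a\|,\|R\|\}\le\varepsilon,\qquad \|R\|\cdot\min\{\|R\|,\|x-x^*\|\}\le\varepsilon\mu. \tag{3.4}
$$

*Proof.* See Appendix A.3. ∎

### 3.3. Proof of Claim (ii): a quadratic objective over a linear matrix inequality

Let $0\le\theta_0<\theta\le1$, let $K=(\theta-\theta_0)^{-2}$, and let $N\ge1$ be an integer. In the variables $x=(y,r,u,v)$, consider
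$$
\begin{aligned}
\text{Minimize}\quad&y+Kr-\theta_0(u^2+Kv^2)\\
\text{subject to}\quad&
\begin{bmatrix}y&v+u\\v+u&1\end{bmatrix}\oplus
\begin{bmatrix}y&v-u\\v-u&1\end{bmatrix}\oplus
\bigoplus_{j=1}^N\begin{bmatrix}r&v\\v&1\end{bmatrix}\in\mathbb S^{2N+4}_+.
\end{aligned}\tag{3.5}
$$
Feasibility implies $y\ge u^2$ and $r\ge v^2$, so $x^*=0$ is the unique global optimum. The first two blocks share the variable $y$ and produce the degeneracy. The remaining blocks will be used to make the breakdown points feasible.

**Lemma 2.** *Problem (3.5) satisfies A($\theta$) at $x^*=0$, and $Y_a^{EE}=\operatorname{diag}(\frac12,\frac12,\frac KN,\dots,\frac KN)$.*

*Proof.* The direction $(1,1,0,0)$ verifies the MFCQ. The multipliers correspond to the positive semidefinite matrices $Y^{EE}$ whose diagonal $(\lambda_+,\lambda_-,\lambda_1,\dots,\lambda_N)$ satisfies $\lambda_++\lambda_-=1$ and $\sum_j\lambda_j=K$. The SC follows. Hadamard's inequality and the arithmetic–geometric mean inequality give the analytic center.

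The critical directions are $d=(0,0,d_u,d_v)$. By (2.1),
$$
\tfrac12d^\top(\nabla_{xx}^2L+\theta\Omega)d=(\theta-\theta_0)(d_u^2+Kd_v^2)+2\theta(\lambda_+-\lambda_-)d_ud_v+\theta d_v^2.
$$
The first term is at least $2|d_ud_v|$ by the choice of $K$. The whole expression is thus at least $\theta d_v^2$. It is also positive when $d_v=0\ne d_u$. ∎

We will use points with $u=0$, at which the first two blocks of $G(x)$ equal a common matrix $G_+$. We choose $Y$ block diagonal, with its first two blocks equal to a common matrix $Y_+$. Put
$$
J=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad d=(0,0,1,0)^\top,\qquad Z=Z_+\oplus(-Z_+)\oplus O\quad(Z_+\in\mathbb S^2).
$$
Then $\Delta G(x;d)=J\oplus(-J)\oplus O$, $\ \nabla^2_{xx}L(w)d=-2\theta_0d$, and $\mathcal JG(x)^*Z=2(J\bullet Z_+)d$. Consequently,
$$
(d,Z)\text{ satisfies (2.2)}\iff -J\bullet Z_+=\theta_0. \tag{3.6}
$$

**Proposition 3.** *Let $1<\kappa<\infty$ and $\theta_*(\kappa)<\theta\le1$, and take $\theta_0=\theta_*(\kappa)$. If $N$ is large enough, problem (3.5) has breakdown points $\hat w(\mu)\in\mathcal F\cap\mathcal N(\kappa)$, for all $\mu>0$, with the following properties: $\mu$ lies between the extreme eigenvalues of $G(x)Y$, and $\hat w(\mu)\to w^a$ as $\mu\to0$. If $\theta=1$ and $\kappa\le5/4$, then $N=1$ suffices.*

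*Proof.* Let $t\in(1,\sqrt\kappa)$ attain the minimum in (3.1). Put
$$
a=\frac{t-1}{\sqrt t},\qquad b=\frac{(\kappa-1)\sqrt t}{\kappa+t},\qquad b_0=\frac{(1+K(1-\theta_0))a-2b}{\sqrt{2KN}}.
$$
By (3.2),
$$
\tfrac12a(b-a)=1-\theta_0, \tag{3.7}
$$
and in particular $0<a<b$. Define
$$
A=\begin{bmatrix}-a&1\\1&0\end{bmatrix},\qquad W=(1+ab)I+bA=\begin{bmatrix}1&b\\b&1+ab\end{bmatrix},\qquad W_0=\begin{bmatrix}1&b_0\\b_0&1\end{bmatrix}.
$$
The eigenvalues of $W$ are
$$
1-\frac b{\sqrt t}=\frac{1+t}{\kappa+t}\qquad\text{and}\qquad1+b\sqrt t=\frac{\kappa(1+t)}{\kappa+t}.
$$
Choose $N$ so large that $|b_0|\le b/\sqrt t$. The eigenvalues of $W_0$ then lie between those of $W$.

Suppose that $\theta=1$ and $\kappa\le5/4$. Then $\delta=1-\theta_0<0.01$ and $\sqrt t<1.06$. For $N=1$ we obtain
$$
|b_0|=\frac{|a+\delta(a-2b)|}{\sqrt2}\le0.73\,b<\frac b{\sqrt t},
$$
so $N=1$ is allowed in this case.

*Definition of the points.* Set
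$$
u=0,\qquad v=a\sqrt{\mu/2},\qquad y=v^2+2\mu,\qquad r=v^2+N\mu/K.
$$
Let $C_s=\begin{bmatrix}\sqrt s&v\\0&1\end{bmatrix}$, and write $C=C_{2\mu}$ and $C_0=C_{N\mu/K}$. Then $G_+=CC^\top$, and the last $N$ blocks of $G(x)$ equal $C_0C_0^\top$. Define the blocks of $Y$ by
$$
Y_+=\mu C^{-\top}WC^{-1}\quad(\text{twice}),\qquad Y_0=\mu C_0^{-\top}W_0C_0^{-1}\quad(N\text{ times}).
$$
The blocks of $G(x)Y$ are similar to $\mu W$ and $\mu W_0$. Hence $\hat w(\mu)=(x,Y)$ belongs to $\mathcal N(\kappa)$, and $\mu$ lies between the extreme eigenvalues. Moreover,
$$
(Y_+)_{11}=\tfrac12,\quad (Y_+)_{12}=-\tfrac v2+b\sqrt{\tfrac\mu2},\qquad (Y_0)_{11}=\tfrac KN,\quad(Y_0)_{12}=-\tfrac{Kv}N+b_0\sqrt{\tfrac{K\mu}N},
$$
and both $(2,2)$ entries are $O(\mu)$. Thus $\hat w(\mu)\to w^a$.

*Feasibility.* The derivatives of $L$ in $y$, $r$ and $u$ vanish by inspection. The remaining one satisfies
$$
\tfrac12\,\partial_vL=-\theta_0Kv-2(Y_+)_{12}-N(Y_0)_{12}=(1+K(1-\theta_0))v-2b\sqrt{\mu/2}-b_0\sqrt{KN\mu},
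$$
which is zero by the definition of $b_0$.

*The kernel.* A direct calculation gives $C^{-1}JC^{-\top}=A/\sqrt{2\mu}$. Put
$$
Z_+=-G_+^{-1}JY_+=-\sqrt{\mu/2}\;C^{-\top}AWC^{-1}.
$$
This matrix is symmetric because $A$ and $W$ commute. By construction, (2.4) holds. Finally, (3.7) yields
$$
-J\bullet Z_+=\tfrac12\operatorname{tr}(A^2W)=\tfrac12(2+a^2-ab)=\theta_0,
$$
so (2.2) holds by (3.6). ∎

**Proposition 4.** *Consider the linear problem (3.5) with $\theta_0=0$ and $\theta=K=N=1$. For each $\alpha\in[1/2,1)$ and all small $\mu>0$, there are points $w(\mu)\in\mathcal W_{++}$ at which $\mathcal A$ is singular and*
$$
w(\mu)\to w^a,\qquad\|x-x^*\|=O(\mu^\alpha),\qquad\|Y-\mu G(x)^{-1}\|=O(\mu^{1-\alpha}).
$$

*Proof.* Take $u=0$, $v=\mu^\alpha$, $y=v^2+2\mu$ and $r=v^2+\mu$. For $\eta\ge0$, put
$$
Y=\mu G(x)^{-1}+(R_+\oplus R_+\oplus O),\qquad R_+=\begin{bmatrix}0&\eta\\\eta&2\eta^2\end{bmatrix}.
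$$
Then $(Y_+)_{11}=1/2$ and $\det Y_+=\mu/2+\eta v>0$, so $(x,Y)\in\mathcal W_{++}$.

With $Z_+=-\mathcal L_{G_+}^{-1}\mathcal L_{Y_+}J$, equation (2.3) holds for $P=I$. By (3.6), it suffices to find a zero of
$$
\varphi(\eta)=J\bullet\mathcal L_{G_+}^{-1}\mathcal L_{Y_+}J.
$$
For $X\in\mathbb S^2$ we have $\mathcal L_XJ=2X_{12}I+\operatorname{tr}(X)J$. It follows that
$$
\mathcal L_{G_+}^{-1}I=\tfrac12G_+^{-1},\qquad\mathcal L_{G_+}^{-1}J=\frac{J-vG_+^{-1}}{1+y}.
$$
Since $J\bullet G_+^{-1}=-v/\mu$, we obtain
$$
\varphi(\eta)=1+\frac{v^2}\mu-\frac{\eta v}\mu+\frac{2\eta^2(2+v^2/\mu)}{1+y}.
$$
For $\mu\le1$ we have $v^2\le\mu$. Hence $\varphi(0)>0$, while $\varphi(3\mu^{1-\alpha})\le-1+54\mu^{2-2\alpha}<0$ for small $\mu$. A zero $\eta\in(0,3\mu^{1-\alpha})$ therefore exists, and the stated estimates follow. ∎

### 3.4. Main claim I: exact threshold for the breakdown of all MZ directions

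**Theorem 1.** *Let $\kappa\in(1,\infty]$ and $\theta\in[0,1]$. The following statements are equivalent.*

*(a) For every NSDP satisfying A($\theta$), some neighborhood of $w^a$ contains no breakdown point of $\mathcal N(\kappa)$.*

*(b) $\theta\le\theta_*(\kappa)$.*

*If (b) fails, then (a) already fails for feasible breakdown points of a problem with four variables, a quadratic objective and a linear matrix inequality.*

*Proof.* Suppose that (b) holds. For finite $\kappa$, statement (a) is item 2 of Proposition 1. For $\kappa=\infty$ it follows from item 1, since the HKM matrix is singular at every breakdown point.

Suppose that (b) fails. If $\kappa=\infty$, replace it by a finite value with $\theta_*(\kappa)<\theta$. Lemma 2 and Proposition 3 then give the required problem. ∎

Since $\theta_*(\kappa)<1$ for every $\kappa>1$, the assumptions of [11] alone guarantee no fixed width.

**Corollary 1.** *For every $\beta>0$ there is an NSDP with $n=4$, $m=6$, quadratic $f$, affine $G$ and no equality constraints that satisfies A(1) and has the following property. Every set $\mathcal C(\beta,\mu)$, $\mu>0$, contains a point at which $\mathcal A_P$ is singular for all $P$, and these points converge to $w^a$ as $\mu\to0$.*

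*Proof.* Apply Proposition 3 with $\theta=1$ and $\kappa=1+\min\{1/4,\beta/\sqrt6\}$. Each of the six eigenvalues of $G(x)Y$ is within $(\kappa-1)\mu$ of $\mu$. ∎

**Remark 1.** Both the degeneracy and the sigma term are needed for this phenomenon. Under the NC, $\mathcal A(w^a)$ is nonsingular [17], so breakdown points cannot accumulate at $w^a$. If $G$ is diagonal, then $\Omega=O$ and A(1) coincides with A(0), so item 1 of Proposition 1 gives the same conclusion.

**Remark 2.** At both ends of the range of $\theta$, a classical direction essentially attains the limit set by Theorem 1. The HKM matrix is nonsingular at all interior points near $w^a$ when $\theta\le1/2$, and no MZ scaling can guarantee this for a larger $\theta$. As $\theta\uparrow1$, the AHO matrix is locally nonsingular on $\mathcal N(\kappa)$ for $\kappa-1\le\sqrt{5(1-\theta)}$. By (3.3), no MZ scaling can guarantee a width beyond $(1+o(1))\sqrt{32(1-\theta)}$.

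### 3.5. Main claim II: optimal exponents for the unscaled Newton equation

We call a pair $(p,q)$ of positive numbers *admissible* if the following holds. For every NSDP satisfying A(1) and every $\gamma>0$, there is $\varepsilon>0$ such that $\mathcal A(w)$ is nonsingular whenever $w\in\mathcal W_{++}$ and
$$
0<\mu\le\varepsilon,\quad\|w-w^a\|\le\varepsilon,\quad\|x-x^*\|\le\gamma\mu^p,\quad\|Y-\mu G(x)^{-1}\|\le\gamma\mu^q.
$$
When its parameters are small, the region of [11, Theorem 5] is contained in a region of this form with $(p,q)=(1,1)$; see [11, Proposition 8].

**Theorem 2.** *A pair $(p,q)$ is admissible if and only if $q>1/2$ or $p+q>1$.*

*Proof.* If $q>1/2$ or $p+q>1$, the left side of the second inequality in (3.4) is $o(\mu)$, and Proposition 2 applies.

Otherwise, $\alpha=1-q$ lies in $[1/2,1)$ and satisfies $\alpha\ge p$. Proposition 4 then shows that $(p,q)$ is not admissible. ∎

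Thus, with the primal tolerance of [11], any positive power of $\mu$ is an admissible dual tolerance. With any dual tolerance $o(\sqrt\mu)$, Proposition 2 requires no primal rate at all.

### 3.6. Main claim III: a second path in arbitrarily narrow neighborhoods

The next example exhibits an obstruction that does not refer to any particular linearization. Given $0<\beta<1$ and a finite $\kappa\ge(1+\beta)/(1-\beta)$, choose an integer $N\ge72\kappa^3/\beta^2$ and put $\delta=\beta^2/(18N)$. In the variables $x=(y,u)$, consider
$$
\text{Minimize } y+\delta u^2\quad\text{subject to}\quad\begin{bmatrix}y+(1-\delta)u^2&u\\u&1\end{bmatrix}\oplus yI_N\in\mathbb S^{N+2}_+. \tag{3.8}
$$
Note that $\mathcal C(\beta,\mu)\subseteq\mathcal F\cap\mathcal N(\kappa)$ for every $\mu>0$.

**Theorem 3.** *Problem (3.8) satisfies A(1) at $x^*=0$, with $(Y_a)_{11}=1/(N+1)$. Moreover, the following properties hold.*

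1. *There is a smooth path $\tilde w(\mu)\in\mathcal C(\beta,\mu)$, $\mu>0$, that converges as $\mu\to0$ to a strictly complementary KKT triplet $(x^*,\tilde Y)$ with $\tilde Y_{11}=1/2$.*
2. *No connected subset of $\mathcal F\cap\mathcal N(\kappa)$ contains both a point of this path and a BKKT triplet.*
3. *There are points $\bar w(\mu)\in\mathcal C(\beta,\mu)$, $\mu>0$, with $\bar x(\mu)\to x^*$, at which the Newton equation with parameter $\mu$ has no solution. This holds for every MT scaling, and for every MZ scaling with $PG(x)YP^{-1}$ symmetric, including HKM and NT.*

*Proof.* The direction $(1,0)$ verifies the MFCQ. The multipliers correspond to the matrices $Y^{EE}\in\mathbb S^{N+1}_+$ of trace one. Hence the SC holds and $Y_a^{EE}=I/(N+1)$. The critical subspace is spanned by $d=(0,1)^\top$, and
$$
d^\top(\nabla_{xx}^2L+\Omega)d=2\delta-2(1-\delta)Y_{11}+2Y_{11}=2\delta(1+Y_{11})>0.
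$$
This proves A(1).

For $w\in\mathcal W_{++}$, put
$$
s=y-\delta u^2>0,\qquad\lambda=Y_{11},\qquad C=\begin{bmatrix}\sqrt s&u\\0&1\end{bmatrix}\oplus\sqrt y\,I_N,\qquad V=C^\top YC.
$$
Since $G(x)=CC^\top$, the matrix $V$ has the same eigenvalues as $G(x)Y$. We have $V_{11}=s\lambda$ and $V_{12}=\sqrt s\,(u\lambda+Y_{12})$. Let $V_0$ be the trailing $N\times N$ block of $V$. The equation $\nabla_xL(w)=0$ is equivalent to
$$
\operatorname{tr}V_0=y(1-\lambda),\qquad V_{12}=\sqrt s\,\delta u(1+\lambda). \tag{3.9}
$$
In particular, on $\mathcal F$,
$$
V_{12}^2=\delta s(y-s)(1+\lambda)^2. \tag{3.10}
$$
At a BKKT triplet we have $V=\mu I$. This forces $u=0$, $s=y$ and $\lambda=1/(N+1)$.

*Item 1.* Take $y=2N\mu$ and $u=\sqrt{2(N-1)\mu/\delta}$, so that $s=2\mu$. Let $V$ agree with $\mu I$ except for
$$
V_{12}=V_{21}=\tfrac32\delta u\sqrt{2\mu},
$$
and define $Y=C^{-\top}VC^{-1}$. Then $\lambda=1/2$ and (3.9) holds. Furthermore,
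$$
\|V-\mu I\|^2=18\delta(N-1)\mu^2<\beta^2\mu^2.
$$
Thus $\tilde w(\mu)=(x,Y)$ belongs to $\mathcal C(\beta,\mu)$. As $\mu\to0$, we have $x\to0$ and $Y\to\operatorname{diag}(\frac12,0,\frac1{2N},\dots,\frac1{2N})$.

*Item 2.* Put $\lambda_0=2\kappa/N$, which lies strictly between $1/(N+1)$ and $1/2$. It suffices to show that $\lambda\ne\lambda_0$ on $\mathcal F\cap\mathcal N(\kappa)$.

Suppose that $\lambda=\lambda_0$ at a point of this set, and let the eigenvalues of $V$ lie in $[\nu,\kappa\nu]$. From $s=V_{11}/\lambda_0$ and (3.9) we get
$$
\frac{N\nu}{2\kappa}\le s\le\frac{N\nu}2,\qquad y\ge\operatorname{tr}V_0\ge N\nu.
$$
Equation (3.10) then gives
$$
V_{12}^2\ge\frac{\delta N^2\nu^2}{4\kappa}=\frac{\beta^2N\nu^2}{72\kappa}\ge\kappa^2\nu^2.
$$
This contradicts $V_{12}^2<V_{11}V_{22}\le\kappa^2\nu^2$.

*Item 3.* Fix $\mu$. Let $\mathcal K=\{w\in\mathcal C(\beta,\mu)\mid\lambda\ge\lambda_0\}$, which contains $\tilde w(\mu)$. On $\mathcal K$ we have $\lambda\le1$, and hence
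$$
(1-\beta)\mu\le s\le(1+\beta)\mu/\lambda_0.
$$
By (3.10), $y-s=\delta u^2=O(\mu)$ uniformly on $\mathcal K$. Therefore $C$, $C^{-1}$ and $Y$ are bounded on $\mathcal K$, and $\mathcal K$ is a compact subset of $\mathcal W_{++}$. Its $x$-components tend to $0$ uniformly as $\mu\to0$.

Let $\bar w=\bar w(\mu)$ minimize
$$
\Phi(w)=\|V-\mu I\|^2=\operatorname{tr}\big((G(x)Y-\mu I)^2\big)
$$
over $\mathcal K$. By the proof of item 2, $\lambda>\lambda_0$ at $\bar w$. Hence $\bar w$ is a local minimizer of $\Phi$ on $\mathcal F$. Also $\Phi(\bar w)>0$, because $\mathcal K$ contains no BKKT triplet.

The two partial derivatives of $G$ are linearly independent, so $\mathcal JG(x)^*$ is onto and $\mathcal F$ is a smooth manifold. A solution $\Delta w=(d,Z)$ of a Newton equation at $\bar w$ would be tangent to $\mathcal F$. It would therefore satisfy $\Phi'(\bar w)\Delta w=0$.

For an MT scaling, however, $\Phi=\|M_P-\mu I\|^2$ and $M_P'(\bar w)\Delta w=\mu I-M_P(\bar w)$. These give $\Phi'(\bar w)\Delta w=-2\Phi(\bar w)$. For an MZ scaling with $PGYP^{-1}$ symmetric, we likewise have
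$$
\Phi'(\bar w)\Delta w=2(PGYP^{-1}-\mu I)\bullet\operatorname{Sym}\big(P(\Delta G(x;d)Y+GZ)P^{-1}\big)=-2\Phi(\bar w).
$$
Both cases contradict $\Phi(\bar w)>0$. ∎

**Remark 3.** Such a separation is impossible for linear problems. There, the function $G(x)\bullet Y/\mu-\log\det G(x)-\log\det Y$ is convex on $\mathcal F$. The segment from a point of $\mathcal C(\beta,\mu)$ to the BKKT triplet therefore stays in a set $\mathcal N(\kappa)$ with $\kappa$ depending only on $\beta<1$.

## 4. Concluding remarks and future work

Under the assumptions of [11], the region of unique solvability can be enlarged to (3.4), and its exponents cannot be improved further. Each individual problem also has a safe neighborhood $\mathcal N(\kappa)$ near $w^a$. The width that can be guaranteed is of order $\sqrt{1-\theta}$ as $\theta\uparrow1$, so it cannot be fixed in advance. A local theory for degenerate NSDPs that uses exact Hessians and MZ directions must therefore shrink its neighborhoods, adapt them to the problem, or strengthen the ESOSC. Our examples do not show that methods with Hessian modification or other safeguards fail to converge.

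Two questions remain open. The threshold $\theta_*(\kappa)$ is exact for breakdown points, but for the AHO matrix alone we have determined the safe width only up to a constant factor, as $\theta\uparrow1$. In addition, the matrix order in Theorem 3 grows with $\kappa$ and $1/\beta$, and we do not know whether a fixed order suffices.

## A. Omitted Proofs

### A.1. Proof of Lemma 1

Put $c=1/(2\theta_*(\kappa))\ge1/2$. We must show that
$$
T=\operatorname{tr}\big((\Pi-cI)A^2V\big)\le0.
$$
In a common eigenbasis of $A$ and $V$, the quantity $T$ is linear in the eigenvalues of $V$. It therefore suffices to treat $A=A_1\oplus A_2$ and $V=\kappa I\oplus I$.

We use the two-subspace decomposition (cf. Halmos [6]). Let the columns of $X=\begin{bmatrix}X_1\\X_2\end{bmatrix}$ be an orthonormal basis of the range of $\Pi$, chosen so that $X_1^\top X_1=\operatorname{diag}(\pi_i)$. Then $X_2^\top X_2=\operatorname{diag}(1-\pi_i)$, and
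$$
T=\kappa\big(\|A_1X_1\|^2-c\|A_1\|^2\big)+\big(\|A_2X_2\|^2-c\|A_2\|^2\big).
$$
Bordering $A_1,A_2,X_1,X_2$ with zeros changes none of these norms. We may thus write
$$
X_1=U_1\operatorname{diag}(\sqrt{\pi_i}),\qquad X_2=U_2\operatorname{diag}(\sqrt{1-\pi_i}),
$$
where $U_1$ and $U_2$ have orthonormal columns.

Let $M=U_1^\top A_1U_1$ and $M'=U_2^\top A_2U_2$. Let $n_i$ be the norm of the $i$-th column of $(I-U_1U_1^\top)A_1U_1$. Then
$$
\|A_1X_1\|^2=\sum_i\pi_i\Big(\sum_jM_{ij}^2+n_i^2\Big),\qquad\|A_1\|^2\ge\|M\|^2+2\sum_in_i^2.
$$
Since $\pi_i\le1\le2c$, the terms $n_i^2$ contribute a nonpositive amount to $T$. The same argument applies to $A_2$. With $\pi_{ij}=(\pi_i+\pi_j)/2$, we obtain
$$
T\le\sum_{i,j}T_{ij},\qquad T_{ij}=\kappa(\pi_{ij}-c)M_{ij}^2+(1-\pi_{ij}-c)(M'_{ij})^2.
$$
The hypothesis $\Pi A\Pi=O$ means that
$$
\sqrt{\pi_i\pi_j}\,M_{ij}+\sqrt{(1-\pi_i)(1-\pi_j)}\,M'_{ij}=0. \tag{A.1}
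$$

Fix $i,j$ and write $\pi=\pi_{ij}$. We show that $T_{ij}\le0$. This is clear if $\pi\le c$ and $1-\pi\le c$.

Suppose that $\pi>c$. Then $\pi>1/2$, so $0<\pi_i\pi_j\le\pi^2$ and
$$
\frac{(1-\pi_i)(1-\pi_j)}{\pi_i\pi_j}=1-\frac{2\pi-1}{\pi_i\pi_j}\le\frac{(1-\pi)^2}{\pi^2}.
$$
Together with (A.1), this gives
$$
T_{ij}\le\frac{(M'_{ij})^2}{\pi^2}\Big[\kappa(\pi-c)(1-\pi)^2+(1-\pi-c)\pi^2\Big].
$$
If $\pi=1$, the bracket equals $-c$. Otherwise $\pi=t/(1+t)$ with $t>1$, and the bracket equals
$$
\frac1{(1+t)^2}\Big[\frac{t(\kappa+t)}{1+t}-c(\kappa+t^2)\Big],
$$
which is nonpositive by (3.1).

Finally, suppose that $1-\pi>c$. Then $\pi-c<0$, and hence
$$
T_{ij}\le\kappa(1-\pi-c)(M'_{ij})^2+(\pi-c)M_{ij}^2.
$$
The previous case applies to this expression with the two blocks interchanged. ∎

### A.2. Proof of Proposition 1

*Common setting.* Suppose that one of the assertions fails. Then there are points $w^k\to w^a$ in the relevant set, with nonzero kernel vectors $(d^k,Z_k,\zeta^k)$. We drop the index $k$, pass to subsequences whenever convenient, and mark limits by a bar.

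Write $G=G(x)$ and $D=\Delta G(x;d)$. In the three items, respectively,
$$
Z=-\operatorname{Sym}(G^{-1}DY),\qquad Z=-G^{-1}DY,\qquad Z=-\mathcal L_G^{-1}\mathcal L_YD.
$$
If $d=0$, then $Z=O$, and $\zeta=0$ because $\nabla h(x)$ has full column rank. We may therefore assume that $\|d\|=1$ and $d\to\bar d$. Then $\nabla h(x^*)^\top\bar d=0$.

We express all matrices in an orthonormal eigenbasis of $G$, with ascending eigenvalues $g_i$. These bases may be assumed to converge to an eigenbasis of $G_*$. Thus $G=G^{EE}\oplus G^{FF}$ is diagonal, and
$$
G^{EE}\to O,\qquad G^{FF}\to G_*^{FF},\qquad Y\to Y_a^{EE}\oplus O.
$$
Abbreviate $\Omega=\Omega(x^*,Y_a)$. By (2.2), the quantity $Q=-D\bullet Z$ satisfies
$$
Q\to\bar Q=-\bar d^\top\nabla^2_{xx}L(w^a)\bar d.
$$
We obtain a contradiction to the $\theta$-ESOSC once we prove that
$$
\bar d\in C(x^*)\qquad\text{and}\qquad\bar Q\ge\theta\,\bar d^\top\Omega\bar d. \tag{A.2}
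$$

We will use the decomposition
$$
\operatorname{tr}(G^{-1}DYD)=\operatorname{tr}\big((G^{EE})^{-1}(DYD)^{EE}\big)+S,\qquad S=\operatorname{tr}\big((G^{FF})^{-1}(DYD)^{FF}\big). \tag{A.3}
$$
Both terms are nonnegative, and $S\to\bar S=\frac12\bar d^\top\Omega\bar d$ by (2.1). If the left side of (A.3) is bounded, then $(DYD)^{EE}\to O$. In that case $\bar D^{EE}Y_a^{EE}\bar D^{EE}=O$, so $\bar D^{EE}=O$ and $\bar d\in C(x^*)$.

*Item 1.* Here $Q=\operatorname{tr}(G^{-1}DYD)$, which is bounded. Hence $\bar d\in C(x^*)$ and $\bar Q\ge\bar S=\frac12\bar d^\top\Omega\bar d$. This proves (A.2).

For the other two items, let $\nu>0$ be a number between the extreme eigenvalues of $GY$, so that $\nu\to0$. Put
$$
A=\sqrt\nu\,G^{-1/2}DG^{-1/2},\qquad V=\nu^{-1}G^{1/2}YG^{1/2}.
$$
Then
$$
\operatorname{tr}(AVA)=\operatorname{tr}(G^{-1}DYD),\qquad\operatorname{tr}\big((AVA)^{FF}\big)=S,\qquad A^{FF}\to O. \tag{A.4}
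$$

*Item 2.* Take $\nu=\lambda_{\min}(GY)$, so that the eigenvalues of $V$ lie in $[1,\kappa]$. The matrix $G^{1/2}ZG^{1/2}=-\sqrt\nu\,AV$ is symmetric, so $A$ and $V$ commute.

We have $Q=\operatorname{tr}(AVA)\ge\|A\|^2$. Hence $A$ is bounded, and $\bar d\in C(x^*)$. Apply Lemma 1 to the limits $\bar A$ and $\bar V$, with $\Pi$ the projector onto the F-coordinates. It gives
$$
\bar Q\ge2\theta_*(\kappa)\bar S=\theta_*(\kappa)\,\bar d^\top\Omega\bar d,
$$
which proves (A.2).

*Item 3.* The first estimate is of the type used for the AHO direction in [9, 15]. Take $\nu$ to be the mean of the extreme eigenvalues of $GY$. Then
$$
\|V-I\|_2\le\tau,\qquad\text{where }\tau=\frac{\kappa-1}{\kappa+1}\le\frac13.
$$
Since $Z_{ij}=-(DY+YD)_{ij}/(g_i+g_j)$, we have
$$
Q=(\omega\circ A)\bullet(AV),\qquad\omega_{ij}=\frac{2g_i}{g_i+g_j}.
$$
The relations $\omega_{ij}\ge0$ and $\omega_{ij}+\omega_{ji}=2$ imply, for every symmetric $B$,
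$$
(\omega\circ B)\bullet B=\|B\|^2,\qquad\|\omega\circ B\|\le\sqrt2\,\|B\|.
$$
Hence $Q\ge(1-\sqrt2\tau)\|A\|^2$. It follows that $A$ is bounded, and $\bar d\in C(x^*)$ by (A.3) and (A.4).

The entries of $\omega^{EF}$ tend to $0$, those of $\omega^{FE}$ tend to $2$, and $\bar A^{FF}=O$. Therefore
$$
\bar Q=(\bar\omega^{EE}\circ\bar A^{EE})\bullet(\bar A^{EE}\bar V^{EE}+\bar A^{EF}\bar V^{FE})+2\bar S,
$$
where
$$
\bar S=\operatorname{tr}(\bar A^{FE}\bar V^{EE}\bar A^{EF})\ge(1-\tau)\|\bar A^{EF}\|^2.
$$
The first term of $\bar Q$ is at least
$$
(1-\sqrt2\tau)\|\bar A^{EE}\|^2-\sqrt2\tau\|\bar A^{EE}\|\,\|\bar A^{EF}\|\ge-\frac{\tau^2\|\bar A^{EF}\|^2}{2(1-\sqrt2\tau)}.
$$
Since $4(1-\tau)(1-\sqrt2\tau)\ge5/4$ and $\tau\le(\kappa-1)/2$, we conclude that
$$
\bar Q\ge2\bar S\Big(1-\frac{\tau^2}{4(1-\tau)(1-\sqrt2\tau)}\Big)\ge\Big(1-\frac{(\kappa-1)^2}5\Big)\bar d^\top\Omega\bar d.
$$
This proves (A.2). ∎

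### A.3. Proof of Proposition 2

Suppose that the assertion fails. We use the common setting of Appendix A.2 for the AHO matrix, along a sequence with
$$
\mu\to0,\qquad R\to O,\qquad\|R\|\min\{\|R\|,\|x-x^*\|\}=o(\mu). \tag{A.5}
$$
Since $\mu(G^{EE})^{-1}=Y^{EE}-R^{EE}\to Y_a^{EE}$, all eigenvalues of $G^{EE}$ are of exact order $\mu$. We have
$$
Z=-\mu G^{-1}DG^{-1}-\Xi,\qquad\Xi_{ij}=\frac{(RD+DR)_{ij}}{g_i+g_j}.
$$
The block $\Xi^{EE}$ is $O(\|R\|/\mu)$, and the other blocks of $\Xi$ are $O(\|R\|)$. Consequently,
$$
Z^{EE}=O\Big(\frac{\|D^{EE}\|+\|R\|}\mu\Big),\qquad Z^{EF}\to-Y_a^{EE}\bar D^{EF}(G_*^{FF})^{-1},\qquad Z^{FF}\to O. \tag{A.6}
$$

Let $e=e^k$ be any sequence with $e\to\bar d$ and $\nabla h(x)^\top e=0$. Multiply the first equation of (2.2) by $e^\top$, and use (A.6) and (2.1). This yields
$$
\Delta G(x;e)^{EE}\bullet Z^{EE}\to\chi,\qquad\text{where }\chi=\bar d^\top\big(\nabla^2_{xx}L(w^a)+\Omega\big)\bar d. \tag{A.7}
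$$

First take $e=d$. There are constants $c_1,c_2>0$ with
$$
D^{EE}\bullet Z^{EE}\le\frac{-c_1\|D^{EE}\|^2+c_2\|D^{EE}\|\,\|R\|}\mu\le\frac{c_2^2\|R\|^2}{4c_1\mu}. \tag{A.8}
$$
The left side is bounded by (A.7), so the first inequality gives
$$
\|D^{EE}\|=O(\|R\|+\sqrt\mu)\to0.
$$
Hence $\bar d\in C(x^*)$, and $\chi>0$ by the ESOSC. The second inequality in (A.8) now shows that $\|R\|^2/\mu$ is bounded away from zero. By (A.5) and (A.6),
$$
\|R\|\,\|x-x^*\|=o(\mu),\qquad Z^{EE}=O(\|R\|/\mu). \tag{A.9}
$$

Next, let $e$ be the orthogonal projection of $\bar d$ onto the kernel of $\nabla h(x)^\top$. Then $e=\bar d+O(\|x-x^*\|)$.

In the original coordinates, let $\Pi(x)$ be the spectral projector of $G(x)$ for the eigenvalues that tend to zero. These eigenvalues are separated from the others, so $\Pi(x)=\Pi(x^*)+O(\|x-x^*\|)$. Since $\bar d\in C(x^*)$, we have $\Pi(x^*)\Delta G(x^*;\bar d)\Pi(x^*)=O$. Therefore
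$$
\|\Delta G(x;e)^{EE}\|=\|\Pi(x)\Delta G(x;e)\Pi(x)\|=O(\|x-x^*\|).
$$
By (A.9), the left side of (A.7) tends to zero for this choice of $e$. This contradicts $\chi>0$. ∎
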